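# Smoothing for Linear Spatio-Temporal Models: a Short Proof of the Bias and Variance Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yao, Tong and Stenseth (2003) expanded the error of a local linear estimator of spatially varying time series coefficients into a bias, a system-noise term and a nugget term. We give a short, self-contained proof of this expansion. It uses a law of large numbers at a single location, one exact covariance identity and the normal equations. The assumptions are theirs, with tacit requirements written out and the sampling condition imposed at the scale of the bandwidth. Counterexamples show that the original statement needs two repairs. First, a mixed derivative enters the bias for some symmetric kernels. Second, when the system-noise term vanishes, the nugget term need not be the leading variance. We prove that it is if a nugget is present and the system noise near the target is negligible.

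KEY WORDS: α-mixing; Fixed-domain asymptotics; Local linear regression; Nugget effect; Spatial smoothing; Spatio-temporal model.

## 1 Introduction

When a time series regression is observed at many locations, its coefficients at one location may be estimated by pooling the series nearby. Zhang, Yao, Tong and Stenseth (2003), hereafter ZYTS, did this by local linear smoothing. Their Theorem 1 describes the result for linear models: pooling averages out the nugget component of the noise, while the spatially continuous component persists. Lu, Tjøstheim and Yao (2008) studied the role of the nugget further, and Lu, Steinskog, Tjøstheim and Yao (2009) treated a two-step estimator for a more flexible model. Zhu, Li and Kong (2012) analyzed local linear estimation in a related model for functional responses. We know of no other proof of the theorem for the estimator of ZYTS. Our comparison is with the original argument, as we have seen only the abstracts of the two papers by Lu and coauthors.

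That argument requires the limits of four random matrices built from Kronecker products. One is for the design, one for the bias, and two for the variance. The first limit is obtained from Davydov's inequality and the others by analogy. One of the variance limits can in fact fail under the stated conditions (Example 4 below).

Our proof needs none of these four limits. We take the expectation of the product of two regression scores *before* summing over locations. This gives their covariance exactly, so the variance calculation becomes a deterministic weighted average. What remains is to replace each location's sample moment matrix by its limit in the normal equations. A single scalar controls the cost of this replacement, for the design and the bias together.

The tools are classical. Centering the normal equations at the Taylor polynomial is standard in local regression; see Ruppert and Wand (1994) and Hallin, Lu and Tran (2004, §2.2). The orthogonality of autoregressive scores goes back to Mann and Wald (1943). We use a covariance bound of Ibragimov (1962), and prove it in one line by the identity of Hoeffding (1940), following the idea of Rio (1993). Bounding sample moments location by location, and separating the nugget from the continuous covariance, are ideas of ZYTS.

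Section 2 describes the model and the estimator. Section 3 states the theorem and explains how it differs from the printed version, which is not true without qualification. Section 4 gives the counterexamples. The proof is in the appendix.

## 2 Methodology

### 2.1 Model

At each location $\mathbf s=(u,v)'\in\mathcal S\subset R^2$, let $\{(Y_t(\mathbf s),\mathbf X_t(\mathbf s)),\,t\ge1\}$ be strictly stationary, with

$$Y_t(\mathbf s)=\mathbf X_t(\mathbf s)'\boldsymbol\theta(\mathbf s)+\varepsilon_t(\mathbf s).\tag{2.1}$$

The $p\times1$ regressor may contain lagged responses. The noise obeys two conditions.

**C1** The fields $\varepsilon_t(\cdot)$, $t\ge1$, are independent and identically distributed, with mean zero and a bounded covariance function $\Gamma$. Each $\varepsilon_t(\cdot)$ is independent of the collection of all $Y_r(\cdot)$ with $r<t$ and all $\mathbf X_r(\cdot)$ with $r\le t$.

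**C2** The noise is the sum of two independent components, each satisfying C1. The system noise has a continuous covariance function $\Gamma_1$. The nugget is spatially uncorrelated and has a continuous variance $\sigma_0^2(\mathbf s)$. Hence

$$\Gamma(\mathbf s,\mathbf s^*)=\Gamma_1(\mathbf s,\mathbf s^*)+\sigma_0^2(\mathbf s)I(\mathbf s=\mathbf s^*).\tag{2.2}$$

We write $\sigma_1^2(\mathbf s)=\Gamma_1(\mathbf s,\mathbf s)$.

### 2.2 Estimation

The data are recorded at times $1,\dots,T$ and at distinct locations $\mathbf s_1,\dots,\mathbf s_N$. Fix an interior point $\mathbf s_0$ of $\mathcal S$, a kernel $K$ and a bandwidth $h$, and put $\mathbf z_i=(\mathbf s_i-\mathbf s_0)/h$. The estimator is $\widehat{\boldsymbol\theta}(\mathbf s_0)=\widehat{\mathbf a}$, where $(\widehat{\mathbf a},\widehat{\mathbf B})$ is any minimizer of

$$\sum_{i=1}^N\sum_{t=1}^T\big[Y_t(\mathbf s_i)-\mathbf X_t(\mathbf s_i)'\{\mathbf a+\mathbf B(\mathbf s_i-\mathbf s_0)\}\big]^2K(\mathbf z_i).\tag{2.3}$$

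## 3 Asymptotic properties

Limits are taken as $T\to\infty$, $N\to\infty$ and $h\to0$. The remaining conditions are as follows.

**C3** For some $\delta>2$, $\sup_{\mathbf s}E\|\mathbf X_t(\mathbf s)\|^{2\delta}<\infty$. Each series $\{(Y_t(\mathbf s),\mathbf X_t(\mathbf s))\}$ has α-mixing coefficients at most $\alpha(k)$, where $\sum_k\alpha(k)^{1-2/\delta}<\infty$.

**C4** $K$ is a probability density on $R^2$ with $K(\mathbf z)=K(-\mathbf z)$, and it vanishes for $\|\mathbf z\|>\rho$.

**C5** The locations have intensity $f(\mathbf s_0)>0$ at the scale of the bandwidth. That is, $Nh^2\to\infty$ and

$$\frac1{Nh^2}\sum_{i=1}^N\varphi(\mathbf z_i)\to f(\mathbf s_0)\int\varphi(\mathbf z)\,d\mathbf z\tag{3.1}$$

when $\varphi$ is $K$ times a polynomial of degree at most two, and when $\varphi=K^2$. Here $\nu=\int K^2<\infty$.

**C6** The matrix $\mathbf A_1(\mathbf s,\mathbf s^*)=E\{\mathbf X_t(\mathbf s)\mathbf X_t(\mathbf s^*)'\}$ equals $\mathbf A_{1,1}(\mathbf s,\mathbf s^*)+\mathbf A_{1,2}(\mathbf s)I(\mathbf s=\mathbf s^*)$. The functions $\mathbf A_{1,1}$ and $\mathbf A_{1,2}$ are continuous, and $\mathbf A_{1,1}(\mathbf s,\mathbf s)$ and $\mathbf A_{1,2}(\mathbf s)$ are non-negative definite. The matrix $\mathbf A_1(\mathbf s_0,\mathbf s_0)$ is invertible, and $\boldsymbol\theta$ is twice continuously differentiable.

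These are the conditions of ZYTS. We have written out three requirements that their proof uses tacitly: the zero mean in C1, the uniformity over locations in C3, and the invertibility in C6. Remark 3 deals with the time $t=1$ in C1.

Condition C5 needs more comment. ZYTS ask that the proportion of locations in every measurable set $B$ converge to $\int_Bf$. No design does so, since $B$ may be the countable set of all locations used. The requirement can be met if it is restricted to rectangles, but it then gives no control of a shrinking window. Deleting every location within $\rho h$ of $\mathbf s_0$ preserves it and leaves no data to smooth. What their proof uses, in its displays (A.2)–(A.4), is C5 as stated above.

For Riemann integrable $K$, C5 holds on a regular grid whenever $Nh^2\to\infty$. It also follows from the rectangle condition if $f$ is positive and continuous at $\mathbf s_0$ and $h\to0$ slowly enough: let $N\to\infty$ first and $h\to0$ second.

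Put $\mathbf A=\mathbf A_1(\mathbf s_0,\mathbf s_0)$ and $\mathbf A_0=\mathbf A_{1,1}(\mathbf s_0,\mathbf s_0)$, and let

$$(\mu_{2,1},\ \mu_\times,\ \mu_{2,2})=\iint(u^2,\ uv,\ v^2)K(u,v)\,du\,dv,\qquad m_h=\sup_{\|\mathbf s-\mathbf s_0\|\le\rho h}\sigma_1^2(\mathbf s).$$

With derivatives evaluated at $\mathbf s_0$, define

$$\mathbf b=\mu_{2,1}\frac{\partial^2\boldsymbol\theta}{\partial u^2}+2\mu_\times\frac{\partial^2\boldsymbol\theta}{\partial u\,\partial v}+\mu_{2,2}\frac{\partial^2\boldsymbol\theta}{\partial v^2},\qquad
\gamma^2=\sigma_1^2(\mathbf s_0)\mathbf A^{-1}\mathbf A_0\mathbf A^{-1}+\frac{\nu\,\sigma_0^2(\mathbf s_0)}{Nh^2f(\mathbf s_0)}\mathbf A^{-1}.$$

Let $\gamma$ be the non-negative definite square root of $\gamma^2$.

**Theorem 1.** *Assume C1–C6. Take $\lambda=1$; if $Nh^2m_h\to0$, one may instead take $\lambda=(Nh^2)^{-1/2}$. Then*

$$\widehat{\boldsymbol\theta}(\mathbf s_0)-\boldsymbol\theta(\mathbf s_0)=\tfrac12h^2\mathbf b+\gamma T^{-1/2}\boldsymbol\xi+o_P(h^2+\lambda T^{-1/2}),\tag{3.2}$$

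*where $\boldsymbol\xi=\boldsymbol\xi_{N,T,h}$ has mean zero and identity covariance matrix. In particular, the remainder is $o_P(h^2+\|\gamma\|T^{-1/2})$ in each of the cases*

*(i) $\sigma_1^2(\mathbf s_0)\mathbf A_0\ne0$;*

*(ii) $\sigma_0^2(\mathbf s_0)>0$ and $Nh^2m_h\to0$.*

Case (ii) includes a pure nugget, with no system noise near $\mathbf s_0$. If the covariance matrix $\mathbf V$ in the proof is singular, $\boldsymbol\xi$ is defined on an enlarged probability space.

**Remark 1.** ZYTS attach a factor $1+o_P(1)$ to each leading term. We read these factors as an additive remainder $o_P(h^2+\|\gamma\|T^{-1/2})$, as their own display (A.5) does for the bias. A literal product would force the error to be zero whenever $\mathbf b$ and $\gamma$ vanish. With this reading, Theorem 1 is their theorem apart from two corrections.

First, their bias omits $\mu_\times$. This constant is zero for their kernel $(1-u^2-v^2)_+$, and for any kernel that is even in each coordinate. It need not be zero under C4 (Example 1).

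Second, they do not distinguish cases (i) and (ii). Outside these cases (3.2) still holds, but the remainder need not be $o_P(h^2+\|\gamma\|T^{-1/2})$ (Examples 2 and 3).

**Remark 2.** The proof uses only two consequences of C3: that $\alpha(k)\to0$, and that the variables $\|\mathbf X_t(\mathbf s)\|^2$ are uniformly integrable. Theorem 1 therefore holds under these weaker assumptions. No joint mixing of the series at different locations is needed.

**Remark 3.** ZYTS state the independence of $\varepsilon_t$ from the regressors and the past only for $t>1$. If $t=1$ is really to be excluded, omit it from the sums $\mathbf U_i$ in the appendix. This multiplies their covariances by $1-1/T$. By the Cauchy–Schwarz inequality, it also adds $O_P(T^{-1})$ to the right side of (A.5). Thus (3.2) holds with an extra $O_P(T^{-1})$, which is absorbed when $\lambda=1$.

## 4 Examples

In all the examples $p=1$, $\mathbf s_0=0$ and $X_t(\mathbf s)=\pm1$. The kernel is Riemann integrable, and the locations form a regular grid on $[-1,1]^2$ that is symmetric about the origin. Take $h=N^{-1/5}$ and $T=\lfloor N^{1/10}\rfloor$. Let $w_i=K(\mathbf z_i)/\sum_jK(\mathbf z_j)$ and $q=\sum_iw_i^2$, so that $q\sim\nu/\{Nh^2f(0)\}$. By symmetry,

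$$\widehat\theta(0)=T^{-1}\sum_t\sum_iw_iX_t(\mathbf s_i)Y_t(\mathbf s_i).$$

The variables $G_t$ and $e_t(\mathbf s)$ below are independent $N(0,1)$, and are independent of the regressors. Conditions C1–C6 hold in every example.

**Example 1.** Let $X_t\equiv1$, $\varepsilon_t\equiv0$ and $\theta(u,v)=uv$. Then $\widehat\theta(0)=h^2\{\mu_\times+o(1)\}$, whereas the printed bias and variance are both zero. For the uniform density on a tilted ellipse centered at the origin, $\mu_\times\ne0$.

**Example 2.** Let the $X_t(\mathbf s)$ be independent fair signs, let $\theta\equiv0$, and let $\varepsilon_t(\mathbf s)=G_t+e_t(\mathbf s)$. Here $\mathbf A_0=0$ and $\gamma^2\sim q$. Put $S_t=\sum_iw_iX_t(\mathbf s_i)$. Given the regressors, $\widehat\theta(0)$ is centered normal with variance $T^{-2}\sum_t(S_t^2+q)$. The variables $S_t^2/q$ are independent, with mean 1 and second moment at most 3. Hence $(T/q)^{1/2}\widehat\theta(0)$ converges in law to $N(0,2)$.

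Since $h^2=o\{(q/T)^{1/2}\}$, a remainder $o_P(h^2+\gamma T^{-1/2})$ would force $\xi$ to have the same limit. By Fatou's lemma, this contradicts $E\xi^2=1$.

**Example 3.** Let $X_t\equiv1$, $\theta\equiv0$ and $\varepsilon_t(\mathbf s)=\|\mathbf s\|G_t+e_t(\mathbf s)$. Here $\sigma_1^2(0)=0$, and again $\gamma^2\sim q$. The estimator is centered normal with variance

$$T^{-1}\Big\{q+h^2\Big(\sum_iw_i\|\mathbf z_i\|\Big)^2\Big\}.$$

Its standard deviation is of exact order $hT^{-1/2}$, which dominates both $h^2$ and $\gamma T^{-1/2}$. So the condition on $m_h$ in case (ii) cannot be replaced by $\sigma_1^2(\mathbf s_0)=0$.

**Example 4.** Modify Example 2 by tossing one fair coin at the outset. On heads, all locations share one fair sign at each time, independently over time. On tails, all signs are independent as before. Each location still carries an independent and identically distributed series, and now $\mathbf A_0=1/2$.

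The leading entry of display (A.3) of ZYTS asserts that $T^{-1}\sum_tS_t^2\to1/2$ in probability. But this average equals 1 on heads. That step of the original proof therefore fails, although case (i) of Theorem 1 applies.

## Appendix – Proof of Theorem 1

The indices $i,j$ range over the locations with $K(\mathbf z_i)>0$, all of which lie within $\rho h$ of $\mathbf s_0$. Matrix norms are Frobenius norms, and $\dot{\boldsymbol\theta}$ is the $p\times2$ derivative of $\boldsymbol\theta$. Put

$$w_i=\frac{K(\mathbf z_i)}{\sum_jK(\mathbf z_j)},\qquad \mathbf c_i=(1,\mathbf z_i')',\qquad \mathbf r_i=\boldsymbol\theta(\mathbf s_i)-\boldsymbol\theta(\mathbf s_0)-\dot{\boldsymbol\theta}(\mathbf s_0)(\mathbf s_i-\mathbf s_0),$$

$$\widehat{\mathbf A}_i=T^{-1}\sum_{t=1}^T\mathbf X_t(\mathbf s_i)\mathbf X_t(\mathbf s_i)',\qquad \mathbf U_i=T^{-1/2}\sum_{t=1}^T\mathbf X_t(\mathbf s_i)\varepsilon_t(\mathbf s_i).$$

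The $\mathbf c_i$ are bounded. By C4 and C5,

$$\sum_iw_i\mathbf c_i\mathbf c_i'\to\mathbf D=\mathrm{diag}\Big(1,\int\mathbf z\mathbf z'K\Big),\qquad q=\sum_iw_i^2=\frac{\nu+o(1)}{Nh^2f(\mathbf s_0)}\to0.\tag{A.1}$$

The matrix $\mathbf D$ is invertible because $K$ is a density. Taylor's formula and (A.1) give

$$\max_i\|\mathbf r_i\|=O(h^2),\qquad\sum_iw_i\mathbf r_i=\tfrac12h^2\mathbf b+o(h^2).\tag{A.2}$$

**Step 1: one location at a time.** We show that

$$\eta=\sum_iw_i\|\widehat{\mathbf A}_i-\mathbf A\|=o_P(1).$$

Let $\zeta_t$ be an entry of $\mathbf X_t(\mathbf s)\mathbf X_t(\mathbf s)'$, and let $\zeta_t^L$ be its truncation to $[-L,L]$. By C3, $E|\zeta_t-\zeta_t^L|\le d_L$, where $d_L$ does not depend on $\mathbf s$ and tends to zero as $L\to\infty$. Set $\alpha(0)=1$. Since $\zeta_t^L+L=\int_{-L}^LI(\zeta_t>x)\,dx$, the definition of α-mixing gives

$$|\mathrm{Cov}(\zeta_t^L,\zeta_{t+k}^L)|\le\int_{-L}^L\!\int_{-L}^L\big|\mathrm{Cov}\{I(\zeta_t>x),I(\zeta_{t+k}>y)\}\big|\,dx\,dy\le4L^2\alpha(k).$$

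Therefore, uniformly in $\mathbf s$,

$$E\Big|T^{-1}\sum_t\zeta_t-E\zeta_1\Big|\le2d_L+L\Big\{\frac8T\sum_{k=0}^{T-1}\alpha(k)\Big\}^{1/2}.$$

Let $T\to\infty$ and then $L\to\infty$. As $\mathbf A_1(\mathbf s,\mathbf s)$ is continuous, we obtain $\max_iE\|\widehat{\mathbf A}_i-\mathbf A\|\to0$. Hence $E\eta\to0$.

**Step 2: an exact covariance.** By C1, $\varepsilon_t(\cdot)$ has mean zero and is independent of $\mathbf X_t(\cdot)$ together with all earlier products $\mathbf X_r(\cdot)\varepsilon_r(\cdot)$. Indeed, these products are functions of $(Y_r,\mathbf X_r)$ by (2.1). So the summands of $\mathbf U_i$ and $\mathbf U_j$ are centered and square integrable, and those at different times are uncorrelated. At equal times the expectation factorizes. Thus

$$E\mathbf U_i=0,\qquad E\,\mathbf U_i\mathbf U_j'=\Gamma(\mathbf s_i,\mathbf s_j)\mathbf A_1(\mathbf s_i,\mathbf s_j).\tag{A.3}$$

The Cauchy–Schwarz inequality gives $|\Gamma_1(\mathbf s_i,\mathbf s_j)|\le m_h$, and $\mathbf A_1$ is bounded. By (2.2), for either choice of $\lambda$,

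$$E\Big\|\sum_iw_i\mathbf U_i\mathbf c_i'\Big\|^2=\sum_{i,j}w_iw_j(\mathbf c_i'\mathbf c_j)\,\Gamma(\mathbf s_i,\mathbf s_j)\,\mathrm{tr}\,\mathbf A_1(\mathbf s_i,\mathbf s_j)=O(m_h+q)=O(\lambda^2).\tag{A.4}$$

**Step 3: the normal equations.** Collect the estimation errors in the $p\times3$ matrix

$$\boldsymbol\Delta=\big(\widehat{\mathbf a}-\boldsymbol\theta(\mathbf s_0),\ h\{\widehat{\mathbf B}-\dot{\boldsymbol\theta}(\mathbf s_0)\}\big).$$

The residuals in (2.3) are $\mathbf X_t(\mathbf s_i)'(\mathbf r_i-\boldsymbol\Delta\mathbf c_i)+\varepsilon_t(\mathbf s_i)$. The normal equations are therefore

$$\sum_iw_i\widehat{\mathbf A}_i(\boldsymbol\Delta\mathbf c_i-\mathbf r_i)\mathbf c_i'=T^{-1/2}\sum_iw_i\mathbf U_i\mathbf c_i'.\tag{A.5}$$

Replacing every $\widehat{\mathbf A}_i$ by $\mathbf A$ changes the left side by at most a constant times $\eta(\|\boldsymbol\Delta\|+h^2)$. With Step 1 and (A.1), this yields

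$$\mathbf A\boldsymbol\Delta\mathbf D=\sum_iw_i(\mathbf A\mathbf r_i+T^{-1/2}\mathbf U_i)\mathbf c_i'+o_P(1)\,(\|\boldsymbol\Delta\|+h^2).\tag{A.6}$$

The sum on the right is $O_P(h^2+\lambda T^{-1/2})$ by (A.2) and (A.4). Since $\mathbf A$ and $\mathbf D$ are fixed and invertible, the term $o_P(1)\|\boldsymbol\Delta\|$ can be absorbed on the left. Hence $\boldsymbol\Delta=O_P(h^2+\lambda T^{-1/2})$.

Now take the first column of (A.6). The first column of $\mathbf D$ is $(1,0,0)'$ and the first entry of each $\mathbf c_i$ is 1. So (A.2) gives

$$\widehat{\boldsymbol\theta}(\mathbf s_0)-\boldsymbol\theta(\mathbf s_0)=\tfrac12h^2\mathbf b+T^{-1/2}\mathbf Z+o_P(h^2+\lambda T^{-1/2}),\qquad\mathbf Z=\mathbf A^{-1}\sum_iw_i\mathbf U_i.\tag{A.7}$$

**Step 4: the variance.** By (A.3) and (2.2), $\mathbf Z$ has mean zero, and its covariance matrix $\mathbf V$ satisfies

$$\mathbf A\mathbf V\mathbf A=\sum_{i,j}w_iw_j\Gamma_1(\mathbf s_i,\mathbf s_j)\mathbf A_1(\mathbf s_i,\mathbf s_j)+\sum_iw_i^2\sigma_0^2(\mathbf s_i)\mathbf A_1(\mathbf s_i,\mathbf s_i).$$

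The second sum is $q\{\sigma_0^2(\mathbf s_0)\mathbf A+o(1)\}$ by continuity. The first is $\sigma_1^2(\mathbf s_0)\mathbf A_0+o(\lambda^2)$. For $\lambda=1$, this holds because the products $\Gamma_1\mathbf A_1$ with $i\ne j$ converge uniformly to $\sigma_1^2(\mathbf s_0)\mathbf A_0$, while those with $i=j$ are bounded and have total weight $q\to0$. For the other choice of $\lambda$, both the sum and $\sigma_1^2(\mathbf s_0)\mathbf A_0$ are $O(m_h)=o(\lambda^2)$.

By (A.1), then, $\mathbf V=\gamma^2+o(\lambda^2)$, and $\gamma^2=O(\lambda^2)$. The square root is uniformly continuous on bounded sets of non-negative definite matrices. Applying this to $\mathbf V/\lambda^2$ and $\gamma^2/\lambda^2$ gives $\mathbf V^{1/2}=\gamma+o(\lambda)$.

Finally, write $\mathbf Z=\mathbf V^{1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ of mean zero and identity covariance. If $\mathbf V$ is invertible, take $\boldsymbol\xi=\mathbf V^{-1/2}\mathbf Z$. Otherwise standardize $\mathbf Z$ on the range of $\mathbf V$, where it lies almost surely, and add an independent standard normal vector in the null space. Then $\mathbf Z=\gamma\boldsymbol\xi+o_P(\lambda)$, and (A.7) becomes (3.2).

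In case (i) take $\lambda=1$, and in case (ii) take $\lambda=(Nh^2)^{-1/2}$. In both cases $\lambda=O(\|\gamma\|)$, which proves the last assertion. ∎
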